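# Model-based reinforcement learning with a dimension-free number of model evaluations for continuously differentiable value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon optimal regulation problem for a known control-affine system with $n$ states is solved approximately and online using $n+1$ state following (StaF) kernels. It is assumed that the data have Lipschitz derivatives, the linearization at the origin is stabilizable, the state cost is quadratically bounded below and strongly convex near the origin, and the optimal value function is proper and continuously differentiable. Without any excitation condition, the state and the weight estimation error converge exponentially to zero, and the cost is within a factor $1+\varepsilon$ of optimal. The controller uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ model evaluations per unit time. The constants depend on bounds for the data, the value function, and the operating region, but not on $n$ or on the modulus of continuity of the value gradient. Exponentially many evaluations are necessary if differentiability of the value function is dropped, or if a policy for the whole region must be computed deterministically in advance.

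## I. Introduction

Actor-critic methods of reinforcement learning (RL) compute feedback controllers online by fitting a parametric value function to the Hamilton-Jacobi-Bellman (HJB) equation [2], [3]. A generic basis for a large region grows rapidly with the state dimension, and so does the amount of data needed to identify its weights. Kamalapurkar, Rosenfeld, and Dixon [1] therefore proposed fitting the value function only near the current state, using a few StaF kernels [4] and Bellman errors (BEs) extrapolated to nearby points.

The main theorem of [1] shows that the state and the weight estimation errors are ultimately bounded. It requires a continuously differentiable value function, a persistently exciting regressor, and gain conditions that involve the unknown ideal weights. It bounds neither the cost incurred nor the computation needed for a given accuracy. Later results, such as [5]–[7], keep an excitation condition and likewise conclude convergence to a neighborhood. A small BE is also insufficient by itself, since the HJB equation has solutions other than the value function [8].

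The gradient of the value function at one state can instead be sought along a simulated trajectory, as in adjoint methods [9], value-gradient learning [10], and the method of characteristics [11]. The difficulty is then that trajectory optimization is nonconvex. Analyses of real-time predictive control such as [12], [13] assume that the optimizer contracts toward a solution. Global convergence has been proved under structural conditions, such as surjective linearized dynamics [14] or closure of a policy class under policy improvement [15].

This paper shows that, for regular data, the differentiability assumption of [1] already makes the problem tractable in every dimension. The kernels and the form of the policy are those of [1], but the update laws are new: the BE is extrapolated along a predicted trajectory. Under the assumptions of Section III, Theorem 1 removes the excitation condition, replaces ultimate boundedness by exponential convergence, and bounds the cost. It also bounds the number of model evaluations independently of the dimension. Theorem 2 shows that such a bound is impossible without differentiability, and impossible for deterministic methods that compute a global policy.

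The central step is Lemma 4. The relation between differentiability of the value function, absence of crossing characteristics, and optimality of Pontryagin extremals is classical; see Cannarsa and Frankowska [16] and Caroff and Frankowska [17]. Lemma 4 is a quantitative version. It bounds the excess cost of an input by the norm of the cost gradient, and its constant does not depend on how smooth the value function is. The components of the algorithm are standard: adjoint gradients [9], shifted warm starts [12], [18], continuation [19], and linear prestabilization [20].

## II. StaF Kernels and Ideal Weights

Throughout, $|\cdot|$ denotes the Euclidean norm and the operator norms it induces, and $B_s$ is the closed ball of radius $s$ about the origin. For signals, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms, and $\|\cdot\|_T$ is the norm of $L^2(0,T)$. Gradients of scalar functions are columns.

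Let $d_0,\dots,d_n\in\mathbb R^n$ be the vertices of a regular simplex, scaled so that $\sum_i d_i=0$ and $\sum_i d_id_i^T=I$. Then $|d_i|<1$. The centers and kernels are
$$c_i(x)=x+d_i,\qquad \sigma(y,c(x))=\big[e^{y^Tc_0(x)},\dots,e^{y^Tc_n(x)}\big]^T,$$
and $\nabla\sigma$ is the Jacobian with respect to $y$.

**Lemma 1.** For $x,p\in\mathbb R^n$ and $\alpha\in\mathbb R$, the equations $W^T\sigma(x,c(x))=\alpha$ and $\nabla\sigma(x,c(x))^TW=p$ have the unique solution $W=\Lambda(x)(\alpha,p)$ given by
$$W_i=e^{-x^Tc_i(x)}\Big(\frac{\alpha}{n+1}+d_i^T(p-\alpha x)\Big).\tag{1}$$
On $B_s$, the norm and the Lipschitz constant of $\Lambda$ are bounded in terms of $s$ alone.

*Proof.* The numbers $a_i=W_ie^{x^Tc_i}$ satisfy $\sum a_i=\alpha$ and $\sum a_ic_i=p$. The square linear system is thus solvable for every right-hand side, and hence uniquely solvable. The map $\Lambda(x)$ is the composition of $(\alpha,p)\mapsto(\alpha,p-\alpha x)$, a fixed map of norm one, and the diagonal matrix with entries $e^{-|x|^2-x^Td_i}$. Each factor obeys the stated bounds. ∎

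For a differentiable function $V^*$, the ideal weights are defined as $W(x)=\Lambda(x)(V^*(x),\nabla V^*(x))$. They reproduce the value and the gradient exactly at the current state. In [1], the ideal weights are defined instead by a Hilbert space projection.

## III. StaF Kernels for Online Near-Optimal Control

### A. Problem Formulation

Consider the system and cost
$$\dot x=f(x)+g(x)u,\quad x(0)=x_0,\qquad \int_0^\infty\big(Q(x)+|u|^2\big)\,dt,\tag{2}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A control penalty $u^TRu$ reduces to this form when $R^{1/2}u$ is taken as the input. The optimal value function $V^*$ is the infimum of the cost over locally square integrable inputs for which the solution exists for all time.

**Assumption 1.** There are $M\ge1$, $b\ge 1/M$, and $0<\zeta<\rho\le M$ such that the following hold with $\chi=B_{\rho+1}$.

(a) The functions $f,g,Q$ are continuously differentiable, $f(0)=0$, $Q(0)=0$, and $Q\ge0$. On $\chi$, the functions $Df,g,Dg$ are bounded by $M$, and $Df,Dg,\nabla Q$ are $M$-Lipschitz. The function $Q(x)-|x|^2/M$ is nonnegative on $\chi$ and convex on $B_{1/M}$.

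(b) A matrix $K$ with $|K|\le M$ is known such that $A_0=Df(0)+g(0)K$ satisfies $A_0^TP+PA_0\le -I/M$ for some symmetric $P$ with $I/M\le P\le MI$.

(c) On $\chi$, $|x|^2/M\le V^*(x)\le M|x|^2$. Moreover, $V^*\le b$ on $B_\zeta$, and $V^*(x)>4b$ for $|x|\ge\rho$.

*Remark 1.* The assumption mainly names a bound. Suppose that the data are $C^2$, $f(0)=0$, $Q$ and $\nabla^2Q(0)$ are positive definite, the linearization is stabilizable, and $V^*$ is continuous and radially unbounded. Then Assumption 1 holds for every $\zeta$, with suitable $b,\rho,M$. The upper quadratic bound follows by using $u=Kx$ near the origin. The lower one follows because, on bounded sets, $|\frac{d}{dt}|x|^2|$ is at most a multiple of the running cost. The feedback $Kx$ need not stabilize the system on $B_\zeta$.

### B. Exact Solution

Define the Hamiltonian $H(x,p)=Q(x)+p^Tf(x)-\frac14|g(x)^Tp|^2$. The following is the standing hypothesis of [1].

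**Assumption 2.** On a neighborhood of $\chi$, $V^*$ is a continuously differentiable solution of $H(x,\nabla V^*(x))=0$.

The optimal policy is $u^*=-\frac12g^T\nabla V^*$. Completing the square shows that, along every trajectory in $\chi$,
$$\tfrac{d}{dt}V^*(x)+Q(x)+|u|^2=|u-u^*(x)|^2.\tag{3}$$

### C. Value Function Approximation

A *plan* is a function $v\in L^2([0,\infty);\mathbb R^m)$. Let
$$F(z,v)=f(z)+g(z)(Kz+v),\qquad \ell(z,v)=Q(z)+|Kz+v|^2 .$$
The extrapolation trajectory of a pair $(x,v)$ solves $\dot z=F(z,v)$, $z(0)=x$, in a virtual time $s$. Its remaining cost, total cost, and excess cost are
$$q(s)=\int_s^\infty\ell(z,v)\,ds',\qquad J(x,v)=q(0),\qquad E(x,v)=J(x,v)-V^*(x).$$
If the trajectory escapes in finite time, $J=\infty$.

The BE of a smooth critic $\varphi(s,y)$ for this plan is $\partial_s\varphi+\nabla\varphi^TF(y,v(s))+\ell(y,v(s))$. Require the BE and its gradient to vanish at $y=z(s)$. This gives $\frac{d}{ds}\varphi(s,z(s))=-\ell$ and, for $p(s)=\nabla\varphi(s,z(s))$,
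$$-\dot p=A(s)^Tp+\ell_z(z,v),\qquad A(s)=F_z(z(s),v(s)).\tag{4}$$
By Lemma 1, these $n+1$ equations determine the evolution of the weights of a StaF critic that follows $z$. No regression is involved, so no excitation is needed.

Henceforth $p$ denotes the bounded solution of (4), and
$$G=2(Kz+v)+g(z)^Tp.\tag{5}$$
Thus $G/2$ is the difference between the planned input and the input recommended by the critic. Lemma 3 shows that $G$ is the gradient of $J$ with respect to $v$.

### D. Online Learning from Simulated Trajectories

A *model evaluation* returns $f,g,Q$ and their first derivatives at one point. Let $h>0$ be the sampling period and let $\lambda=1/(4M^2)$. Let $T$ be the least multiple of $h$ with $e^{-\lambda T}\le h$, and set $N=2T/h$. The controller stores plans that take a constant value $v_j$ on each $[jh,(j+1)h)$ and vanish on $[T,\infty)$.

A *sweep* at $(\xi,v)$ computes
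$$\begin{aligned}\hat z_{j+1}&=\hat z_j+hF(\hat z_j,v_j),&\hat z_0&=\xi,\\ \hat p_j&=\hat p_{j+1}+h\big(F_z(\hat z_j,v_j)^T\hat p_{j+1}+\ell_z(\hat z_j,v_j)\big),&\hat p_N&=0,\end{aligned}\tag{6}$$
and $\hat J=h\sum_{j<N}\ell(\hat z_j,v_j)$. It also forms the step function $\hat G$ that vanishes on $[T,\infty)$ and has values
$$\hat G_j=2(K\hat z_j+v_j)+g(\hat z_j)^T\hat p_j,\qquad jh<T.$$
One sweep uses $N$ model evaluations.

Given gains $\gamma,\kappa>0$ and a scale $a$, the routine $\mathrm{Learn}(\xi,v,a)$ performs a sweep and stops if $\|\hat G\|\le\kappa ha$. Otherwise it applies the update
$$v\leftarrow v-\gamma\hat G\tag{7}$$
and repeats. It returns the final plan and the weights $\Lambda(\xi)(\hat J,\hat p_0)$.

The actor and the critic share their weights. Let $t_k=kh$, $x_k=x(t_k)$, $\xi_0=x_0$, and $\hat W_0=0$. On $[t_k,t_{k+1})$, the weights are $\hat W(t)=\hat W_k$ and the input is
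$$u_k=-\tfrac12g(\xi_k)^T\nabla\sigma(\xi_k,c(\xi_k))^T\hat W_k.\tag{8}$$
During this period, the controller predicts the next state from the measured one,
$$\xi_{k+1}=x_k+h\big(f(x_k)+g(x_k)u_k\big),\tag{9}$$
and computes $(v^{k+1},\hat W_{k+1})$ as follows.

- For $k=0$, it starts from $v=0$ and calls $\mathrm{Learn}(i\xi_1/N_0,v,|\xi_1|)$ for $i=1,\dots,N_0$, passing each plan to the next call. Here $N_0$ is a design integer.
- For $k\ge1$, it calls $\mathrm{Learn}(\xi_{k+1},v^k(h+\cdot),|\xi_{k+1}|)$.

The computation assigned to a period is taken to finish within that period. Apart from $K$ and the gains, nothing is computed offline.

## IV. Stability Analysis

Assumptions 1 and 2 are in force throughout this section. The letter $C$ denotes positive constants that depend only on $M$ and may change from line to line. The thresholds $\epsilon_i$, the time $T_0$, and every smallness requirement on $h$ also depend only on $M$.

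A pair $(x,v)$ is *admissible* if $J=J(x,v)\le4b$; note that $4b\le M^3$. Since $V^*(z(s))\le q(s)\le J$, the trajectory of an admissible pair stays in $B_\rho$, tends to the origin, and satisfies
$$\|z\|+\|z\|_\infty+\|v\|\le C\sqrt J.\tag{10}$$
Integration of (3) gives
$$q(s)-V^*(z(s))=\int_s^\infty|Kz+v-u^*(z)|^2\,ds'\le E(x,v).\tag{11}$$
For $z,z'\in\chi$, Assumption 1(a) gives
$$\begin{aligned}|F|+|\ell_z|+|F_z-A_0|&\le C(|z|+|v|),\\ |F_z(z',v')-F_z(z,v)|&\le C\big((1+|v|)|z'-z|+|v'-v|\big),\end{aligned}\tag{12}$$
and $\ell_z$ is $C$-Lipschitz.

The first lemma shows that the linearization along any admissible trajectory is exponentially stable.

**Lemma 2.** Suppose $|A(s)-A_0|\le\alpha(s)$ with $\|\alpha\|\le C$. Then the transition matrix of $A$ satisfies $|\Phi(s,s')|\le Ce^{-\lambda(s-s')}$ for $s\ge s'$. On any interval $[0,S]$, solutions of $\dot w=Aw+\nu$ satisfy
$$\|w\|+\|w\|_\infty\le C(|w(0)|+\|\nu\|).$$
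Solutions of $-\dot w=A^Tw+\nu$ satisfy the same bound with $w(S)$ in place of $w(0)$. For $S=\infty$, the unique bounded solution of the latter equation satisfies it without the boundary term.

*Proof.* If $\dot w=Aw$, then
$$\tfrac{d}{ds}w^TPw\le\Big(-\frac1M+2M\alpha\Big)|w|^2\le\Big(-\frac1{2M^2}+2M^4\alpha^2\Big)w^TPw .$$
Integration bounds $\Phi$. The other claims follow from variation of constants and Young's convolution inequality. ∎

**Lemma 3.** There is $\epsilon_1>0$ with the following property. Let $(x,v)$ be admissible, and let $\eta=|x'-x|+\|v'-v\|\le\epsilon_1$. Then the trajectory of $(x',v')$ stays in $\chi$, and
$$\|p\|+\|p\|_\infty+\|G\|\le C\sqrt J,\qquad \|p'-p\|_\infty+\|G'-G\|\le C\eta,\tag{13}$$
where primes refer to $(x',v')$. The remainder
$$\mathcal R=J(x',v')-J(x,v)-p(0)^T(x'-x)-\langle G,v'-v\rangle$$
satisfies $|\mathcal R|\le C\eta^2$. If also $x'=x$ and $J(x,v)\le\epsilon_1$, then $\mathcal R\ge\eta^2/C$.

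*Proof.* By (10) and (12), Lemma 2 applies to (4) and gives the first bound in (13).

Put $w=z'-z$ and $\Delta v=v'-v$. While $|w|\le1$,
$$\dot w=Aw+g(z)\Delta v+\nu,\qquad |\nu|\le C\big((1+|v|)|w|^2+|w||\Delta v|\big).$$
On an initial interval where $|w|\le w_0\le1$, this gives $\|\nu\|\le Cw_0(\|w\|+\|w\|_\infty+\|\Delta v\|)$. For a sufficiently small constant $w_0$, Lemma 2 then yields $\|w\|+\|w\|_\infty\le C\eta$ on that interval. If $C\epsilon_1<w_0$, continuity extends the bound to $[0,\infty)$. In particular, $\int|\nu|\le C\eta^2$.

Lemma 2 now applies to $A'$ as well, so $\|p'\|_\infty\le C$. The difference $p'-p$ solves the adjoint equation for $A$ with forcing $(A'-A)^Tp'+\ell_z'-\ell_z$. By (12), this forcing has $L^2$ norm at most $C\eta$. Lemma 2 and (5) give the second bound in (13).

Integration of $\frac{d}{ds}(p^Tw)$ over $[0,\infty)$ gives
$$\mathcal R=\int_0^\infty\Big(Q(z')-Q(z)-\nabla Q(z)^Tw+|Kw+\Delta v|^2+p^T\nu\Big)ds,$$
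so $|\mathcal R|\le C\eta^2$. If $J\le\epsilon_1$ and $\epsilon_1$ is small, both trajectories lie in $B_{1/M}$. The terms other than $p^T\nu$ then sum to at least $|w|^2/M+|Kw+\Delta v|^2\ge|\Delta v|^2/C$. For $x'=x$, it follows that $\mathcal R\ge(1/C-C\sqrt{\epsilon_1})\eta^2$. Reducing $\epsilon_1$ completes the proof. ∎

In particular, under the hypotheses of Lemma 3,
$$|J(x',v')-J(x,v)|\le C\big(\sqrt{J(x,v)}+\eta\big)\eta.\tag{14}$$

Now let $V^*(x)\le4b$. By Peano's theorem, $\dot z=f(z)+g(z)u^*(z)$ has a solution from $x$. Along it, (3) gives $\frac{d}{ds}V^*\le-V^*/M^2$. Hence $v^\circ=u^*(z)-Kz$ is an *optimal plan*, meaning that $J(x,v^\circ)=V^*(x)$. The function $J-V^*$ attains its minimum at $(x,v^\circ)$. Lemma 3 and (10) therefore give
$$G^\circ=0,\qquad p^\circ(0)=\nabla V^*(x),\qquad \|v^\circ(s+\cdot)\|\le Ce^{-\lambda s}\sqrt{V^*(x)}.\tag{15}$$
Applying (13) and (14) to this pair shows that, for $V^*(x)\le 4b$ and $|x'-x|\le\epsilon_1$,
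$$|\nabla V^*(x)|\le C|x|,\qquad V^*(x')\le V^*(x)+C(|x|+|x'|)|x'-x|.\tag{16}$$

The next lemma compares a nearly stationary plan with an exactly optimal plan from a nearby initial state. Allowing the initial state to move is what eliminates the modulus of continuity of $\nabla V^*$.

**Lemma 4.** There are $\epsilon_2,T_0>0$ with the following property. Let $(x,v)$ be admissible, with $E(x,v)\le\epsilon_2$ and $v=0$ on $[T,\infty)$, where $T\ge T_0$. Put $\theta=\|G\|_T+e^{-\lambda T}\sqrt J$. Then
$$E(x,v)\le C\sqrt J\,\theta,\tag{17}$$
and there is $\tilde x\in\chi$ such that
$$|\tilde x-x|+|p(0)-\nabla V^*(\tilde x)|\le C\theta.\tag{18}$$

*Proof.* If $\theta$ exceeds a fixed positive constant, both claims hold with $\tilde x=x$, because $E\le J\le C\sqrt J$ and $|p(0)|+|\nabla V^*(x)|\le C$. Hence $\theta$ may be assumed small.

*Step 1: The trajectory approaches the origin in bounded time.* By (11), $\dot q\le-V^*(z)/M^2\le-(q-E)/M^2$, so $q(s)\le E+M^3e^{-s/M^2}$. Given $\epsilon_2$, choose $T_0$ so that $M^3e^{-T_0/M^2}\le\epsilon_2$. Then $q(T_0)\le2\epsilon_2$.

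*Step 2: The tail is nearly optimal.* Let $y=z(T_0)$, $v^+=v(T_0+\cdot)$, and $G^+=G(T_0+\cdot)$. Let $v^\circ$ be an optimal plan from $y$, and put $\Delta=v^+-v^\circ$. Both plans cost at most $2\epsilon_2$, so $\|\Delta\|\le C\sqrt{\epsilon_2}$ by (10). Fix $\epsilon_2$ so small that the last statement of Lemma 3 applies at $(y,v^+)$. Since $J(y,v^\circ)\le J(y,v^+)$ and $v^+$ vanishes after time $T-T_0$,
$$\|\Delta\|^2/C\le\langle G^+,\Delta\rangle\le\|G\|_T\|\Delta\|+\|G^+\|\,\|v^\circ(T-T_0+\cdot)\|.$$
By (13) and (15), $\|G^+\|\le C\|\Delta\|$, and the last factor is at most $Ce^{-\lambda T}\sqrt J$. Dividing by $\|\Delta\|$, and then using (13) and (15) again, gives
$$\|\Delta\|+|p(T_0)-\nabla V^*(y)|\le C\theta.\tag{19}$$

*Step 3: An exact characteristic lies nearby.* Substitute $Kz+v=-\frac12g^Tp+\frac12G$ into the state equation and (4). This gives
$$\dot z=H_p(z,p)+\tfrac12g(z)G,\qquad -\dot p=H_x(z,p)+K^TG+\tfrac12\nabla_z\big(p^Tg(z)G\big),$$
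where $p$ and $G$ are held fixed in the last gradient. Thus $(z,p)$ solves the Hamiltonian system with a perturbation of size at most $C|G|$.

Let $(\tilde z,\tilde p)$ solve the unperturbed system backward from $(y,\nabla V^*(y))$ at time $T_0$. Its vector field is $C$-Lipschitz on $\chi\times B_{\|p\|_\infty+1}$. Gronwall's inequality and (19) show that, for small $\theta$, this solution exists on $[0,T_0]$ and
$$|\tilde z-z|+|\tilde p-p|\le C\theta\le\tfrac12\quad\text{on }[0,T_0].\tag{20}$$

*Step 4: This characteristic is optimal.* Let $\bar z$ be a maximal backward solution of $\dot{\bar z}=f(\bar z)+g(\bar z)u^*(\bar z)$ in the interior of $\chi$, with $\bar z(T_0)=y$. It exists because $u^*$ is continuous. Put $\bar u=u^*(\bar z)$, and fix $s<T_0$ in its domain. For $y'$ near $\bar z(s)$, let $z'$ be the trajectory that starts from $y'$ at time $s$ under the open-loop input $\bar u$. By (3),
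$$\int_s^{T_0}\big(Q(z')+|\bar u|^2\big)ds'+V^*(z'(T_0))-V^*(y')\ge0,$$
with equality at $y'=\bar z(s)$. The left side is differentiable in $y'$, so its gradient vanishes there. Therefore $\nabla V^*(\bar z(s))=\bar p(s)$, where
$$-\dot{\bar p}=\nabla_z\big[Q(z)+\bar p^T(f(z)+g(z)\bar u)\big]_{z=\bar z},\qquad \bar p(T_0)=\nabla V^*(y).$$
This holds for every such $s$. Hence $\bar u=-\frac12g(\bar z)^T\bar p$, and $(\bar z,\bar p)$ solves the Hamiltonian system. By uniqueness, it coincides with $(\tilde z,\tilde p)$. By (20), $\bar z$ then stays in $B_{\rho+1/2}$ for $s\ge0$, so it exists on all of $[0,T_0]$. Thus $\tilde p=\nabla V^*(\tilde z)$ on $[0,T_0]$, and (18) holds with $\tilde x=\tilde z(0)$.

*Step 5: The costs are close.* Let $\tilde v$ equal $-\frac12g(\tilde z)^T\tilde p-K\tilde z$ on $[0,T_0)$ and $v^\circ(\cdot-T_0)$ afterward. By Step 4 and (3), $J(\tilde x,\tilde v)=V^*(\tilde x)$. By (5), (19), and (20), $\|\tilde v-v\|\le C\theta$. Since $|x|+\theta\le C\sqrt J$, (14) and (16) yield
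$$J(x,v)\le V^*(\tilde x)+C\sqrt J\,\theta\le V^*(x)+C\sqrt J\,\theta.\qquad∎$$

The discretization is analyzed next. Let $p_{\max}$ be the bound on $\|p\|_\infty$ that (13) gives for admissible pairs. Let $\mathcal S$ be the set of stored plans bounded by
$$U=M(\rho+1)+M(p_{\max}+1)/2.$$

**Lemma 5.** Let $(\xi,v)$ be admissible, $v\in\mathcal S$, and $h$ small. Then
$$\|\hat G-G\|_T+|\hat p_0-p(0)|\le Ch\sqrt J,\qquad|\hat J-J|\le ChJ.\tag{21}$$
Moreover, $v-\gamma\hat G\in\mathcal S$ for $0\le\gamma\le\frac12$.

*Proof.* For $s\ge T$, the trajectory satisfies $\dot z=\big(\int_0^1F_z(\tau z,0)\,d\tau\big)z$. Lemma 2 gives $|z(s)|\le Ce^{-\lambda(s-T)}\sqrt J$. Hence $|p(2T)|\le Ch\sqrt J$ and $q(2T)\le Ch^2J$.

Let $\hat z,\hat p$ be the piecewise linear interpolants of (6). Below, norms are taken on $[0,2T]$ and $j=\lfloor s/h\rfloor$. Put $w=\hat z-z$. While $|w|\le1$, (12) gives $|\hat z-\hat z_j|\le Ch(|\hat z|+|v|)$. Since $|v|\le U$,
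$$|\dot w-Aw|\le C|w|^2+Ch(|z|+|v|+|w|),\qquad w(0)=0 .$$
The continuity argument of Lemma 3 gives $\|w\|+\|w\|_\infty\le Ch\sqrt J$. Consequently, $\beta(s)=|\hat z_j-z(s)|$ satisfies $\|\beta\|\le Ch\sqrt J$ and $\|\beta\|_\infty\le Ch$.

The second recursion in (6) gives
$$|\hat p_j-\hat p|+|\hat p_{j+1}-\hat p|\le Ch(|\hat p|+|z|+|v|+\beta).$$
Thus $\pi=\hat p-p$ satisfies
$$|\dot\pi+A^T\pi|\le C\beta+Ch(|p|+|\pi|+|z|+|v|),\qquad \pi(2T)=-p(2T).$$
For small $h$, Lemma 2 gives $\|\pi\|+\|\pi\|_\infty\le Ch\sqrt J$. These estimates imply the first bound in (21). The second follows from $|\ell(\hat z_j,v_j)-\ell(z,v)|\le C(|z|+|v|+\beta)\beta$ and the bound on $q(2T)$.

Finally, $\hat z_j\in\chi$ and $|\hat p_j|\le p_{\max}+1$. For $jh<T$, the vector
$$v_j-\gamma\hat G_j=(1-2\gamma)v_j+2\gamma\big(-K\hat z_j-\tfrac12g(\hat z_j)^T\hat p_j\big)$$
is therefore a convex combination of vectors of norm at most $U$. ∎

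Set $\epsilon_3=\min\{\epsilon_2,1/M\}/M^2$.

**Lemma 6.** There are gains $\gamma,\kappa$, depending only on $M$, such that the following holds for small $h$. Suppose
$$0<a\le\rho,\quad|\xi|\le a,\quad V^*(\xi)\le2b,\quad v\in\mathcal S,\quad E(\xi,v)\le\epsilon_3a^2.\tag{22}$$
Then $\mathrm{Learn}(\xi,v,a)$ stops after at most $C/h$ updates, and each update lowers $J$ by at least $h^2a^2/C$. The final plan lies in $\mathcal S$ and satisfies, for some $\tilde x\in\chi$,
$$\begin{gathered}\|G\|_T+\|\hat G\|+|\tilde x-\xi|+|\hat p_0-\nabla V^*(\tilde x)|\le Cha,\\ E+|\hat J-V^*(\xi)|\le Cha^2,\qquad|\hat p_0|\le Ca.\end{gathered}\tag{23}$$

*Proof.* Under (22), $J\le3b$, $J\le(M+1)a^2$, and $E\le\epsilon_2$. Also $T\ge T_0$ for small $h$. By (21), $\kappa\ge1$ can be fixed so that $\|\hat G-G\|_T\le\kappa ha/2$.

Whenever an update occurs, this error is at most $\|\hat G\|/2$, so $\langle G,\hat G\rangle\ge\|\hat G\|^2/2$. Since $\|\hat G\|\le C$, Lemma 3 shows that a sufficiently small constant $\gamma\le\frac12$ gives
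$$J(\xi,v-\gamma\hat G)\le J(\xi,v)-\tfrac\gamma4\|\hat G\|^2 .$$
This proves the stated decrease. Together with Lemma 5, it also shows that (22) is preserved.

At an update, $\|\hat G\|>ha$. The quantity $\theta$ of Lemma 4 is then at most $C\|\hat G\|$, and (17) gives $E\le Ca\|\hat G\|$. Hence each update lowers $\mu=E/a^2$ by at least $\max\{\mu,h\}^2/C$. While $\mu>h$, its reciprocal increases by at least $1/C$ per update, so this phase has at most $C/h$ updates. Once $\mu\le h$, at most $C/h$ further updates are possible.

At termination, $\theta\le Cha$. Lemmas 4 and 5 and (13) give (23). ∎

Let $\tilde W(t)=W(x(t))-\hat W(t)$, and let $\omega$ be the modulus of continuity of $\nabla V^*$ on $\chi$.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $\gamma,\kappa,N_0,h_0,C>0$, depending only on $M$ and not on $n$, $m$, or $\omega$, such that for all $0<h\le h_0$ and $x_0\in B_\zeta$, the controller of Section III-D has the following properties.

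(i) For all $t\ge0$, $\ |x(t)|+|\tilde W(t)|\le Ce^{-\lambda t}|x_0|$.

(ii) The cost, including the learning transient, satisfies
$$\int_0^\infty\big(Q(x)+|u|^2\big)dt=V^*(x_0)+\int_0^\infty|u-u^*(x)|^2dt\le(1+Ch)V^*(x_0).$$

(iii) For all $t\ge h$, $\ |\tilde W(t)|\le Ch|x(t)|+C\omega(Ch|x(t)|)$.

(iv) At most $Ch^{-2}\log(1/h)$ model evaluations are made in any time interval of unit length.

In particular, for $0<\varepsilon\le\frac12$, a cost of at most $(1+\varepsilon)V^*(x_0)$ is achieved with $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations per unit time, where the implied constant depends only on $M$.

*Proof.* If $x_0=0$, all signals vanish. Otherwise put $a_k=|\xi_k|$, $J_k=J(\xi_k,v^k)$, and $E_k=E(\xi_k,v^k)$. Let $r_k$ be the cost incurred on $[t_k,t_{k+1})$.

*Prediction.* Suppose that $a_k\le\rho$, $|u_k|\le Ca_k$, and $|x_k-\xi_k|\le ha_k$. For small $h$, (2) and (9) give, on $[t_k,t_{k+1}]$,
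$$|x(t)-\xi_k|+|\xi_{k+1}-\xi_k|\le Cha_k,\qquad|x_{k+1}-\xi_{k+1}|\le Ch^2a_{k+1}\le ha_{k+1}.\tag{24}$$
In particular, $a_{k+1}=(1+O(h))a_k>0$. The suppositions hold at $k=0$.

*The first period.* Let $y_i=i\xi_1/N_0$. This point is within $Ch|x_0|$ of $ix_0/N_0\in B_\zeta$, so (16) gives $V^*(y_i)\le2b$. In particular, $a_1\le\rho$.

Suppose that $v\in\mathcal S$ and $E(y_i,v)\le Cha_1^2$, as is true for $i=0$ and $v=0$. For $N_0\ge M/\epsilon_1$, (14) and (16) give
$$E(y_{i+1},v)\le C(h+1/N_0)a_1^2 .$$
Fix $N_0$ large, and then take $h$ small, so that the right side is at most $\epsilon_3a_1^2$. Lemma 6 applies and restores the bound $Cha_1^2$ at $y_{i+1}$. After $N_0$ calls,
$$J_1\le V^*(\xi_1)+Cha_1^2\le V^*(x_0)+Ch|x_0|^2\le2b.\tag{25}$$

*Later periods.* Let $k\ge1$. Assume inductively that $J_k\le2b$, that (24) holds at $k-1$, and that $v^k$ was returned by a call satisfying (22) with $a=a_k$. By Lemma 1, $u_k=-\frac12g(\xi_k)^T\hat p_0$. Hence $|u_k|\le Ca_k$ by (23), and (24) holds at $k$.

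Let $v'$ equal $u_k-Kx(t_k+s)$ for $s<h$ and $v^k(s)$ for $s\ge h$, and put $v^+=v^k(h+\cdot)$. Then
$$J(x_k,v')=r_k+J(x_{k+1},v^+).$$
On $[0,h)$,
$$v'-v^k=-\tfrac12\hat G_0+K\big(\xi_k-x(t_k+s)\big).$$
Thus (23) and (24) give $\|v'-v^k\|\le Cha_k$. Also $\|G\|_T\le Cha_k$, $|p(0)|\le Ca_k$, and $|x_k-\xi_k|\le Ch^2a_k$. The expansion in Lemma 3 therefore gives $J(x_k,v')\le J_k+Ch^2a_k^2$. In particular, $(x_{k+1},v^+)$ is admissible, with cost at most $Ca_k^2$. By (14) and (24),
$$J(\xi_{k+1},v^+)\le J_k-r_k+Ch^2a_k^2\le(1-2\lambda h)J_k.\tag{26}$$
The last inequality holds for small $h$ because $r_k\ge(1-Ch)ha_k^2/M$ and $J_k\le(M+Ch)a_k^2$.

By (3), $V^*(x_k)\le r_k+V^*(x_{k+1})$. Then (16) and (24) give
$$V^*(\xi_k)\le r_k+V^*(\xi_{k+1})+Ch^2a_k^2 .$$
Combining this with (26) yields
$$E(\xi_{k+1},v^+)\le E_k+Ch^2a_k^2\le Cha_{k+1}^2\le\epsilon_3a_{k+1}^2.\tag{27}$$
Furthermore, $v^+\in\mathcal S$, and (26) gives $V^*(\xi_{k+1})\le2b$, so $a_{k+1}\le\rho$. The next call thus satisfies (22), and it returns $J_{k+1}\le J(\xi_{k+1},v^+)\le 2b$. This closes the induction. The constants do not grow with $k$, because Lemma 6 restores (23) in every period.

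*Convergence.* By (25) and (26), $a_k^2\le MJ_k\le Ce^{-2\lambda t_k}|x_0|^2$ for $k\ge1$. On the $k$th period, (24) gives $a_k/2\le|x(t)|\le2a_k$. Lemma 1, (16), and (23) give $|W(x(t))|+|\hat W_k|\le Ca_k$. This proves (i). For $k\ge1$, (16), (23), and (24) also give
$$|\hat J-V^*(x(t))|+|\hat p_0-\nabla V^*(x(t))|\le Cha_k+\omega(Cha_k).$$
The bounds on $\Lambda$ in Lemma 1 now imply (iii).

*Cost.* Summation of the first inequality in (26) gives
$$\sum_{k\ge1}r_k\le J_1+Ch^2\sum_{k\ge1}a_k^2\le V^*(x_0)+Ch|x_0|^2 .$$
Since $r_0\le Ch|x_0|^2$ and $|x_0|^2\le MV^*(x_0)$, the inequality in (ii) follows. The equality is the integral of (3).

*Number of evaluations.* The first period uses at most $C/h$ sweeps. Let $m_k$ be the number of updates in period $k\ge1$. By Lemma 6 and (27),
$$m_kh^2a_{k+1}^2/C\le E_k-E_{k+1}+Ch^2a_k^2 .$$
A unit interval meets at most $h^{-1}+2$ consecutive periods. By (24), the $a_k$ in these periods are within a constant factor of one another. Summing, and using $0\le E_k\le Cha_k^2$, gives $\sum m_k\le C/h$. Each call makes one more sweep than it makes updates, and each sweep uses $N\le Ch^{-1}\log(1/h)$ evaluations. This proves (iv). ∎

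## V. Comparison

### A. Nonsmooth Value Functions and Global Policies

Theorem 1 relies on differentiability of $V^*$ and on approximating it only where the current state requires. Neither feature can be dropped. The proof uses the hidden-bump technique of information-based complexity [21], [22]. In both parts, $f,g,K$ are known, and $Q$ is accessible only through model evaluations.

**Theorem 2.** There are absolute constants $M$ and $\varepsilon_0>0$ such that the following hold for every $n\ge3$.

(a) There are a finite family of problems with smooth data satisfying Assumption 1, and a state $x_0\in B_\zeta$, with the following property. Every controller, possibly randomized, that makes fewer than $2^{n-2}$ model evaluations up to time $2$ has expected cost at least $2V^*(x_0)$ on some member.

(b) There is a finite family of problems satisfying Assumptions 1 and 2 with the following property. Suppose a deterministic procedure makes fewer than $2^n$ model evaluations and then outputs a feedback law that makes none. Then on some member, and from some $x_0\in B_\zeta$, the cost of that law exceeds $(1+\varepsilon_0)V^*(x_0)$.

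*Proof.* Let $\beta(y)\in[0,1]$ be a fixed smooth function of $|y|^2$ that equals one for $|y|\le\frac18$ and zero for $|y|\ge\frac14$. Its derivatives are bounded independently of the dimension. Let $\mathcal W_d$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^d$. Comparison of volumes gives $|\mathcal W_d|\ge2^d$. The open balls of radius $\frac14$ about its points are disjoint.

(a) Write $x=(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$. Take $\dot\tau=-\tau$, $\dot y=-y+u$, and $x_0=(1,0)$. Fix a smooth $\psi\ge0$ supported in $[e^{-2},e^{-1}]$ with $\int_1^2\psi(e^{-t})\,dt=1$. The family consists of $Q_\emptyset=|x|^2+32\psi(\tau)$ and
$$Q_w=|x|^2+32\psi(\tau)\big(1-\beta(y-w)\big),\qquad w\in\mathcal W_{n-1}.$$
The inequality $\frac{d}{dt}|x|^2\ge-3(|x|^2+|u|^2)$ gives $V^*\ge|x|^2/3$. The input $u=0$ bounds $V^*$ by an absolute multiple of $|x|^2$. Thus Assumption 1 holds with $K=0$, $P=I$, $\zeta=1$, and an absolute $M$.

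Under $Q_w$, consider the path $y=tw$ on $[0,1]$ and $y=w$ on $[1,2]$, followed by $u=0$. It avoids the term containing $\psi$ and costs at most $8$. Hence $V^*(x_0)\le8$.

Fix the random seed and run the controller on $Q_\emptyset$. Its $L<2^{n-2}$ evaluations meet at most $L$ of the balls. For every other $w$, the run on $Q_w$ is identical up to time $2$, so it costs at least
$$32\Big(1-\int_1^2\psi(e^{-t})\beta(y(t)-w)\,dt\Big).$$
Since $\sum_w\beta(y-w)\le1$, the average cost over $w$ is at least $32\big(1-(L+1)/|\mathcal W_{n-1}|\big)\ge16$. Averaging over the seed proves (a).

(b) Take $\dot x=u$, $K=-I$, and $\zeta=4$, and let $e_1$ be the first coordinate vector. Define $V_\emptyset=|x|^2$ and
$$V_w=|x|^2+\alpha\,\beta(x-w)\,e_1^T(x-w),\qquad w\in3e_1+\mathcal W_n .$$
The absolute constant $\alpha\in(0,1]$ is chosen so that the gradient of the last term has norm at most one. For each of these functions $V$, set $Q=|\nabla V|^2/4$. Then $|x|^2/2\le V\le2|x|^2$ and $Q\ge|x|^2/4$, and $Q=|x|^2$ on $B_1$. Each $V$ solves its HJB equation, and all finite-cost trajectories tend to the origin. Identity (3), applied to $V$, shows that $V^*=V$. Both assumptions therefore hold with an absolute $M$.

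Run the procedure on the problem $\emptyset$. Its evaluations miss the ball about some $w$, so it returns the same law for $\emptyset$ and $w$. Suppose that this law costs at most $(1+\varepsilon_0)V^*(w)$ from $x_0=w$ in both problems, where $\varepsilon_0\le1$. Since $V^*(w)=|w|^2\le16$, the input satisfies $\|u\|^2\le32$. Hence $|x(t)-w|\le\frac18$ for $t\le2^{-11}$.

On this ball, the two optimal policies differ by $\alpha e_1/2$. By (3), the two excess costs sum to at least $2^{-11}\alpha^2/8$. They also sum to at most $32\varepsilon_0$, which is a contradiction for $\varepsilon_0=2^{-20}\alpha^2$. ∎

### B. The Earlier StaF Theorem

Table I compares the guarantees.

**Table I.** Guarantees for StaF-based regulation.

| | Main theorem of [1] | Theorem 1 |
|---|---|---|
| Value function | $C^1$ | $C^1$, with Assumption 1(c) |
| Excitation | Assumed | Not needed |
| Gain conditions involve | Ideal weights and approximation errors | $M$ only |
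| State and weight errors | Ultimately bounded | Converge exponentially to zero |
| Cost | No bound | At most $(1+\varepsilon)V^*(x_0)$ |
| Evaluations per unit time | No bound | $O(\varepsilon^{-2}\log(1/\varepsilon))$, uniformly in $n$ for fixed $M$ |

Theorem 1 does not concern the update laws of [1], and Assumption 1 asks more of the data than [1] does. Because $W(0)=0$, the accuracy of the weights is expressed by part (iii) of the theorem more informatively than by part (i).

Besides its $n+1$ weights, the controller stores a plan and a trajectory, which occupy $O((n+m)h^{-1}\log(1/h))$ numbers. The arithmetic per evaluation is polynomial in $n$ and $m$. The evaluations counted in part (iv) may concentrate in one period, so the bound on the peak rate is $O(h^{-3}\log(1/h))$. The constants grow rapidly with $M$, and the exponent of $\varepsilon$ is not claimed to be optimal.

## VI. Conclusion

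For known control-affine systems that satisfy Assumption 1 and have a continuously differentiable value function, $n+1$ StaF kernels and one extrapolation trajectory give exponential regulation at nearly optimal cost. No excitation condition is needed, and for fixed $M$ the number of model evaluations does not depend on the dimension. The lower bounds show that, in terms of model evaluations, following the state can be exponentially cheaper than deterministic global approximation, which supports the premise of [1]. Whether a comparable bound holds when the drift must be identified online remains open.

## References

[1] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," arXiv:1502.02609, 2015.

[2] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

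[3] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

[4] J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "State following (StaF) kernel functions for function approximation," arXiv:1503.04854.

[5] P. Deptula, J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "Approximate dynamic programming: Combining regional and local state following approximations," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

[6] W. A. Makumi, O. S. Patil, and W. E. Dixon, "Lyapunov-based adaptive deep system identification for approximate dynamic programming," *Automatica*, vol. 180, 2025.

[7] T. Satharasi, T. E. Ogri, M. Qureshi, K. Volle, and R. Kamalapurkar, "Safe adaptive feedback control via barrier states," arXiv:2601.00476.

[8] H. You, L. Molu, and I. Abraham, "Is Bellman equation enough for learning control?" arXiv:2503.02171.

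[9] H. J. Kelley, "Gradient theory of optimal flight paths," *ARS Journal*, vol. 30, 1960.

[10] M. Fairbank and E. Alonso, "Value-gradient learning," in *Proc. Int. Joint Conf. Neural Netw.*, 2012.

[11] W. Kang and L. C. Wilcox, "Mitigating the curse of dimensionality: Sparse grid characteristics method for optimal feedback control and HJB equations," *Comput. Optim. Appl.*, vol. 68, 2017.

[12] K. Graichen and A. Kugi, "Stability and incremental improvement of suboptimal MPC without terminal constraints," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[13] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," arXiv:2004.08578.

[14] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322.

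[15] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786.

[16] P. Cannarsa and H. Frankowska, "Some characterizations of optimal trajectories in control theory," *SIAM J. Control Optim.*, vol. 29, 1991.

[17] N. Caroff and H. Frankowska, "Optimality and characteristics of Hamilton-Jacobi-Bellman equations," IIASA Working Paper WP-93-053, 1993.

[18] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[19] T. Ohtsuka, "A continuation/GMRES method for fast computation of nonlinear receding horizon control," *Automatica*, vol. 40, 2004.

[20] J. A. Rossiter, B. Kouvaritakis, and M. J. Rice, "A numerically robust state-space approach to stable-predictive control strategies," *Automatica*, vol. 34, 1998.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

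[22] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.
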